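# Beating low-order cumulant propagation on wide random MLPs requires beating matrix multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. recently showed that cumulant propagation estimates the expected output of a wide random MLP faster than sampling. At width $n$, orders 2 and 3 of their algorithm reach mean squared errors $n^{-2}$ and $n^{-3}$ using a bounded number of matrix products. We prove lower bounds at exactly these accuracies. Any algorithm that estimates the expected *gradient* as accurately as order 2 has running-time exponent at least $\omega$, the exponent of exact, worst-case matrix multiplication. This needs no hardness assumption. Any algorithm that estimates the expected *output* as accurately as order 3, with exponent below $\omega$, would count triangles polynomially faster than matrices can be multiplied. Both results hold for any fixed number $L\ge2$ of hidden layers, for ReLU and for a quadratic activation. In the quadratic case they match the proven upper bounds.

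## 1 Introduction

An estimator for a random problem has two freedoms that an ordinary algorithm lacks: its answer only has to be close, and only on typical inputs. We might expect these freedoms to make estimation much cheaper than the exact computations it resembles.

Wu et al. [1] study one such problem. Given the weights of a multilayer perceptron (MLP) of width $n$ at initialization, they estimate its expected output over Gaussian inputs by propagating cumulants of order at most $K$ through the layers. For polynomial activations, they prove that the mean squared error is $O(n^{-K})$. Order 1 takes $O(n^2)$ operations. Orders 2 and 3 take a bounded number of matrix products, or $O(n^3)$ operations by the schoolbook method, where sampling would need $n^4$ and $n^5$. They also propose training networks on the gradients of these estimates.

Could a better estimator do without the matrix products? The matrices are random, the products are needed only approximately, and the estimator is free to avoid cumulants altogether.

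Our main result is that these freedoms do not help. We hide arbitrary integer matrices in networks that are statistically indistinguishable from a fresh initialization, and recover their exact product from the estimates. For the quadratic activation, this gives the following picture.

| Quantity | Mean squared error | Upper bound from [1] | Lower bound $n^{\omega-o(1)}$ holds for |
|---|---|---|---|
| Gradient | $n^{-2}$ to $n^{-3}$ | $n^{\omega+o(1)}$ | all algorithms |
| Output | $n^{-2}$ to $n^{-3}$ | $n^{\omega+o(1)}$ | all low-degree circuits |
| Output | $n^{-3}$ | $n^{\omega+o(1)}$ | all algorithms, unless triangle counting has exponent below $\omega$ |

The first and third lower bounds also hold for ReLU.

The reduction also explains the rate $O(n/\varepsilon^2)$ proved in [1], where fast matrix multiplication is excluded by convention. For $\varepsilon^2$ between $n^{-2}$ and $n^{-1}$, a gradient estimator that beats this rate by a polynomial factor itself provides a subcubic algorithm for exact matrix multiplication.

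The paper is organized as follows.

- Sections 2 and 3 define the problems and collect the facts we use.
- Section 4 outlines the reduction, and Section 5 states the theorems.
- Sections 6 and 7 discuss limitations, open problems and earlier work.

Full proofs are in the technical supplement, Appendix S.

## 2 Problem statement

### 2.1 MLP definition

Fix $L\ge2$. The weights $\theta=(W^{(1)},\dots,W^{(L+1)})$ are $n\times n$ matrices with independent $\mathcal N(0,2/n)$ entries. For $X=X^{(0)}\sim\mathcal N(0,I_n)$, put
$$X^{(\ell)}=\phi(W^{(\ell)}X^{(\ell-1)}),\qquad F(\theta)=\mathbb E_X\big[W^{(L+1)}X^{(L)}\big].$$
Throughout, $\phi$ is either $\operatorname{ReLU}$ or the *quadratic activation* $(z+z^2)/2$. The first is the default in the experiments of [1], and the second is covered by its theorems. Both satisfy
$$\phi(z)-\phi(-z)=z.\tag{1}$$

### 2.2 Estimation problems

An *output estimator with error $\varepsilon^2$* takes $\theta$ and returns $\hat F$ with
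$$\tfrac1n\,\mathbb E|\hat F-F(\theta)|^2=O(\varepsilon^2).$$
This is the problem of [1]. A *gradient estimator with error $\varepsilon^2$* returns an $n\times n$ matrix $\hat D$ with
$$\tfrac1n\,\mathbb E\|\hat D-\nabla_{W^{(L)}}F_1(\theta)\|_F^2=O(\varepsilon^2).$$
With these normalizations, averaging $1/\varepsilon^2$ forward or backward passes achieves error $\varepsilon^2$. Asking for the gradient of just one output in just one layer makes the lower bound stronger.

### 2.3 Model of computation

Algorithms are randomized word-RAM programs that read polylogarithmically many bits of each weight. Every algorithm is allowed a *setup phase*: a randomized polynomial-time computation that sees only the size of the input, and whose cost is not counted. The notation $\tilde O$ hides polylogarithmic factors.

We write $\mathrm{MM}(n)\ge n^2$ for the running time of a subroutine that multiplies $n\times n$ integer matrices with entries of polylogarithmic length. We write $\omega$ for the infimum of the exponents achievable in this model. Splitting entries into bits shows that it is enough to multiply $0/1$ matrices over the integers. This $\omega$ is at most the algebraic exponent, for which the bound $9/4$ was recently announced [4].

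### 2.4 Cumulant propagation baseline

For polynomial activations, order-$K$ cumulant propagation has error $n^{-K}$ [1, Section S.5]. At order 2, and at order 3 in factorized form [1, Section S.4.3], it consists of a bounded number of products and entrywise polynomial operations on $O(n)\times O(n)$ matrices. It therefore runs in time $\tilde O(\mathrm{MM}(n))$.

Its error is a polynomial of bounded degree in $\theta$. By inequality (3) below, backpropagating through it gives a gradient estimator with the same error and running time.

## 3 Mathematical preliminaries

### 3.1 Gaussian inequalities

For a standard Gaussian vector $X$, the Poincaré inequality states that $\operatorname{Var}u(X)\le\mathbb E|\nabla u(X)|^2$. If $u$ is $a$-Lipschitz, then $\mathbb P(|u-\mathbb Eu|>t)\le2e^{-t^2/2a^2}$.

### 3.2 Hermite expansions

Define symmetric tensors $H_k(g)$ by $\langle\xi^{\otimes k},H_k(g)\rangle=|\xi|^k\operatorname{He}_k(g\cdot\xi/|\xi|)$. A square-integrable function of a standard Gaussian vector $g$ has an orthogonal expansion $h=\sum_kh_k$, where $h_k=\langle\mathcal T_k,H_k\rangle/k!$ for a symmetric tensor $\mathcal T_k$. Moreover,
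$$\mathbb Eh_k^2=\|\mathcal T_k\|_F^2/k!,\qquad\mathbb E|\nabla h|^2=\sum_kk\,\mathbb Eh_k^2.\tag{2}$$
In particular, a polynomial $u$ of degree $D$ in the weights satisfies
$$\tfrac1n\,\mathbb E|\nabla u(\theta)|^2\le\tfrac D2\,\mathbb Eu(\theta)^2.\tag{3}$$

### 3.3 Random matrices

For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$ [5].

We also use the matrix Bernstein inequality [6]. Suppose a matrix of size at most $n\times n$ has independent, mean-zero entries bounded by $p$, and the variances in each row and column sum to at most $v$. Then its operator norm is $O(\sqrt{v\log n}+p\log n)$ with probability $1-o(1)$.

## 4 Methods

### 4.1 Extracting an approximate product

The expected value of a neuron with weight vector $w$ depends on the quadratic form $w^\top Qw$, where $Q$ is the second-moment matrix of the previous layer. By combining estimates for a few reflected copies of a network, we isolate this form up to an error of $n^{-3/2}$. Identity (1) then isolates a matrix $G$ that is bilinear in the previous layer's weights.

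In this way an output estimator approximates the diagonal of $\Gamma_1G\Gamma_2^\top$, and a gradient estimator approximates $\Gamma_1G$, for Gaussian matrices $\Gamma_1,\Gamma_2$. The relative error is about $\sqrt n\,\varepsilon$.

This explains the two thresholds. For random $\pm1$ matrices, an entry of $AB$ has size $\sqrt n$, and a diagonal entry of $ABC^\top$ has size $n$. Rounding recovers them when $\varepsilon^2\approx n^{-2}$ and $\varepsilon^2\approx n^{-3}$ respectively. These are the errors of orders 2 and 3, so the rest of the reduction cannot afford to lose any fixed power of $n$.

### 4.2 Hiding worst-case matrices

Adding a small multiple of a worst-case matrix to a Gaussian one would lose such a power. Instead, we work modulo small primes, and write $A$ and $C$ as differences of two dependent Gaussian matrices. We hide $B$ by rotating the weights so that it becomes a corner of $G$, in a random basis that the estimator does not see.

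### 4.3 Amortizing the encoding

The encoding itself uses matrix products, but it treats $A$, $B$ and $C$ separately. If we cut a large instance into a $t\times t$ array of blocks, we encode $O(t^2)$ blocks and call the estimator about $t^3$ times. The encoding is therefore no obstacle when $t$ is large.

## 5 Theoretical results

Unless stated otherwise, each result holds for both activations and every fixed $L\ge2$.

**Theorem 5.1 (Gradients).** *If a gradient estimator with error $n^{-2+o(1)}$ runs in time $O(n^\alpha)$, then $\alpha\ge\omega$.*

A *low-degree circuit* is an arithmetic circuit with fan-in-two gates $+,-,\times$ that can be generated in polynomial time, and whose depth, formal degree and constant bit-lengths are polylogarithmic. Constants count as variables in the formal degree, and inputs count towards the size. Any bounded sequence of einsums and entrywise polynomials with such constants gives one.

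**Theorem 5.2 (Outputs).**

*(a) If an output estimator with error $n^{-3+o(1)}$ runs in time $O(n^\alpha)$ with $2\le\alpha<\omega$, then for some $\delta>0$, the triangles through every vertex of any $N$-vertex graph can be counted in time $O(N^{\omega-\delta})$.*

*(b) For the quadratic activation, if a low-degree circuit of size $O(n^\alpha)$ is an output estimator with error $n^{-2+o(1)}$, then $\alpha\ge\omega$.*

Both theorems follow from one reduction.

**Theorem 5.3 (Reduction).** *Put $K=2$ for gradient estimators and $K=3$ for output estimators. Fix $q\in(K-1,K]$ and $\eta>0$, and suppose that an estimator with error $n^{-q}$ runs in time $T(n)\ge n^2$. Then for $n\le N\le n^{O(1)}$, in time*
$$\tilde O\Big(n^{K-q+\eta}\big[(N/n)^3\,T(n)+(N/n)^2\,\mathrm{MM}(n)\big]\Big)$$
*and with success probability $1-o(1)$, we can multiply any two $N\times N$ matrices with $0/1$ entries (if $K=2$), or count the triangles through every vertex of any $N$-vertex graph (if $K=3$).*

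**Corollary 5.4 (Schoolbook accounting).** *Let $\varepsilon^2=n^{-q}$ and $\delta>0$. The following hold for some $\delta'>0$, even if the reduction performs all of its own matrix products by the schoolbook method.*

*(a) For $1<q\le2$, a gradient estimator with error $\varepsilon^2$ and time $O(n^{1-\delta}/\varepsilon^2)$ yields exact matrix multiplication in time $O(N^{3-\delta'})$.*

*(b) For $2<q\le3$, an output estimator with error $\varepsilon^2$ and time $O(n^{-\delta}/\varepsilon^2)$ yields triangle counting in time $O(N^{3-\delta'})$.*

Two hidden layers are necessary. With one, both problems have closed forms that take $O(n^2)$ operations to evaluate.

## 6 Discussion

### 6.1 Consequences for mechanistic estimation and training

For the quadratic activation, Theorem 5.1 and Section 2.4 show that gradient estimation has exponent exactly $\omega$ at every error from $n^{-2}$ to $n^{-3}$. Cumulant propagation is thus optimal in this range, whatever the value of $\omega$ turns out to be. The lower bound covers sampling, mechanistic methods and any mixture of the two.

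For ReLU we prove only lower bounds. Wu et al. expect their error bounds to extend to ReLU, and observe the predicted rates for the output experimentally.

Theorem 5.2(a) is conditional. The standard way to count triangles in dense graphs is by matrix multiplication [11], and we know of no polynomially faster one. Whether matrix multiplication reduces to triangle counting is an open problem, with known barriers to black-box reductions [12].

### 6.2 Open problems

Under schoolbook accounting, the threshold $n/\varepsilon^2$ in Corollary 5.4(a) is attained at the two ends of its range, by orders 1 and 2. We do not know whether it is attained in between. We also do not know whether Theorem 5.2(b) extends to all algorithms, and our results give no matching lower bound at orders 4 and above.

## 7 Related work

### 7.1 Cumulant propagation

Cumulant propagation was introduced by Christiano, Neyman and Xu [2], and covariance propagation for neural networks was developed by Wright, Nakahira and Moura [3], among others. The estimation problem and our upper bounds come from [1]. That paper gives no lower bound for general estimators, and we know of no published one.

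### 7.2 Worst-case to average-case reductions

Over finite fields, such reductions for matrix multiplication go back to Blum, Luby and Rubinfeld [13]. They have been extended to algorithms that rarely succeed [14] or that get only some entries right [15, 16]. Uffenheimer and Weinstein [17] point out that the finite-field approach fails for real Gaussian matrices, because no real distribution is shift-invariant.

Our encoding combines three existing ideas: the Gaussian smoothing of Micciancio and Regev [8], the orthogonal dilation of Halmos [9], and a block decomposition in the style of Vassilevska Williams and Williams [10]. Passing from circuits to their gradients is the method of Baur and Strassen [7].

### 7.3 Random projections

Typical projections of a high-dimensional distribution are close to Gaussian [18]. Klartag and Sodin [19] obtained the rate $1/n$ for independent coordinates, and Bobkov, Chistyakov and Götze [20] obtained $(\log n)/n$ under a Poincaré inequality. Lemma S.2 uses the same bound on quadratic forms as [20]. We need a symmetrized, non-isotropic expansion that is accurate to $n^{-3/2}$.

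## 8 Conclusion

At the accuracies reached by second- and third-order cumulant propagation, estimates for random networks determine the exact answers to worst-case problems. A polynomial speedup of the gradient estimates would speed up matrix multiplication, and a polynomial speedup of the third-order output estimate would speed up triangle counting.

## References

[1] W. Wu, V. Lecomte, M. Winer, G. Robinson, J. Hilton and P. Christiano. Estimating the expected output of wide random MLPs more efficiently than sampling. arXiv:2605.05179, 2026.

[2] P. Christiano, E. Neyman and M. Xu. Formalizing the presumption of independence. arXiv:2211.06738, 2022.

[3] O. Wright, Y. Nakahira and J. Moura. An analytic solution to covariance propagation in neural networks. AISTATS, 2024.

[4] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

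[5] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[6] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[7] W. Baur and V. Strassen. The complexity of partial derivatives. *Theoret. Comput. Sci.*, 1983.

[8] D. Micciancio and O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.*, 2007.

[9] P. Halmos. Normal dilations and extensions of operators. *Summa Brasil. Math.*, 1950.

[10] V. Vassilevska Williams and R. Williams. Subcubic equivalences between path, matrix, and triangle problems. *J. ACM*, 2018.

[11] A. Itai and M. Rodeh. Finding a minimum circuit in a graph. *SIAM J. Comput.*, 1978.

[12] N. Sheffield, V. Vassilevska Williams and Z. Xi. The limits of black-box reductions for all-pairs triangle detection. arXiv:2608.19092, 2026.

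[13] M. Blum, M. Luby and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *J. Comput. System Sci.*, 1993.

[14] V. Asadi, A. Golovnev, T. Gur and I. Shinkar. Worst-case to average-case reductions via additive combinatorics. arXiv:2202.08996, 2022.

[15] A. Gola, I. Shinkar and H. Singh. Matrix multiplication reductions. arXiv:2404.08085, 2024.

[16] S. Hirahara and N. Shimizu. Error-correction of matrix multiplication algorithms. STOC, 2025.

[17] Y. Uffenheimer and O. Weinstein. Improved sparse recovery for approximate matrix multiplication. arXiv:2602.04386, 2026.

[18] V. Sudakov. Typical distributions of linear functionals in finite-dimensional spaces of high dimension. *Soviet Math. Dokl.*, 1978.

[19] B. Klartag and S. Sodin. Variations on the Berry–Esseen theorem. *Theory Probab. Appl.*, 2012.

[20] S. Bobkov, G. Chistyakov and F. Götze. Poincaré inequalities and normal approximation for weighted sums. arXiv:2011.09237, 2020.

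---

# S Technical supplement

## S.1 Introduction

"With high probability" (w.h.p.) means with probability $1-o(1)$. We write $Z=O_{\mathbb P}(a)$ if $Z/a$ is tight, and $Z\lesssim a$ if w.h.p. $|Z|\le a\log^{O(1)}n$. The first implies the second. Positive constants $c$ may depend on $L$.

Put $m=\lfloor n/\log n\rfloor$. Divide the neurons of layer $L-1$ into sets $J_1,J_2,J_3$ of sizes $2m$, $m$ and $n-3m$. Let $W_1$ and $W_2$ be the rows of $W^{(L-1)}$ indexed by $J_1$ and $J_2$. Define
$$Y=X^{(L-1)},\qquad Q'=\mathbb E_X\big[X^{(L-2)}X^{(L-2)\top}\big],\qquad G=W_1Q'W_2^\top\in\mathbb R^{2m\times m}.$$

The setup phase draws every weight matrix except $W^{(L)}$. It also estimates $Q'$ to within $n^{-20}$ in operator norm, w.h.p., using polynomially many samples. The layers that determine $Q'$ are never changed afterwards. Using this estimate in place of $Q'$ perturbs the products below by $\lesssim n^{-10}$ and affects no claim about the distribution of a query, so we do not distinguish the two. We work in exact arithmetic until Section S.7.

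## S.2 Non-degeneracy

**Lemma S.1.** *Let $\Sigma_\ell=\operatorname{Cov}_X(X^{(\ell)})$. With high probability, $\operatorname{tr}\Sigma_\ell\ge cn$ for all $\ell\le L$, and the least singular value of $G$ is at least $c/\log n$.*

*Proof.* Fix vectors $y,y'$ and let $w\sim\mathcal N(0,\frac2nI)$. By (1),
$$|\phi(w\cdot y)-\phi(w\cdot y')|+|\phi(-w\cdot y)-\phi(-w\cdot y')|\ge|w\cdot(y-y')|.$$
The right side is at least $|y-y'|/\sqrt n$ with probability more than $2/5$. The two terms on the left have the same law, so the first is at least $|y-y'|/(2\sqrt n)$ with probability at least $1/5$. By a Chernoff bound over the rows of a weight matrix $W$,
$$|\phi(Wy)-\phi(Wy')|^2\ge|y-y'|^2/40$$
with probability $1-e^{-cn}$.

Apply this layer by layer to two independent inputs, whose squared distance is w.h.p. at least $n$. By Fubini's theorem and Markov's inequality, w.h.p. over the weights, at least half of all input pairs have squared distance at least $40^{-\ell}n$ at layer $\ell$. The mean squared distance is $2\operatorname{tr}\Sigma_\ell$, which proves the first claim.

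Next, $\|\Sigma_\ell\|_F^2=O_{\mathbb P}(n)$. For ReLU, w.h.p. every weight matrix has norm at most 3. Then $X^{(\ell)}$ is $3^\ell$-Lipschitz in $X$, and $\|\Sigma_\ell\|\le9^\ell$ by Poincaré. For polynomial activations, [1, Section S.2.5] proves that every connected, fully contracted diagram of cumulant tensors of $X^{(\ell)}$ has $L^p$ norm $O(n)$ for each finite $p$. The quantity $\operatorname{tr}\Sigma_\ell^2$ is such a diagram.

If $k$ eigenvalues of $\Sigma_{L-2}$ exceed $c/2$, then $cn/2\le\sqrt k\,\|\Sigma_{L-2}\|_F$. As $m=o(n)$, w.h.p. $k\ge2m$. Since $Q'\succeq\Sigma_{L-2}$, there are $2m$ orthonormal eigenvectors of $Q'$ with eigenvalues at least $c/2$. If $V$ has these as its columns, then $|Q'W_2^\top x|\ge\frac c2|V^\top W_2^\top x|$ for all $x$.

The matrix $V^\top W_2^\top$ is a $2m\times m$ matrix of independent $\mathcal N(0,2/n)$ entries. Conditionally on $W_2$ and $Q'$, so is the restriction of $W_1$ to the range of $Q'W_2^\top$. Each has least singular value at least $\frac12\sqrt{m/n}$ w.h.p. Hence that of $G$ is at least $cm/8n$. ∎

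## S.3 The expected value of a ReLU neuron

For $Z\sim\mathcal N(0,1)$, let $\Psi(\mu,v)=\mathbb E\operatorname{ReLU}(\mu+\sqrt vZ)$ and $\Psi_k=\partial_\mu^k\Psi$. These functions are smooth for $v>0$. The function $\Psi_2$ is a Gaussian density, and the heat equation gives
$$\partial_v\Psi=\tfrac12\Psi_2>0,\qquad\partial_v^2\Psi=\tfrac14\Psi_4.\tag{4}$$

**Lemma S.2.** *Let $s\in\mathbb R$ and $\xi\in\mathbb R^n$ be $(\Lambda/\sqrt n)$-Lipschitz functions of $X$. Put $\mu=\mathbb Es$, $S=\mathbb E\xi\xi^\top$ and $\tau=\operatorname{tr}S$. Suppose that $|\mu|\le\Lambda$, $|\mathbb E\xi|\le\Lambda/\sqrt n$ and $\tau\ge1/\Lambda$. Define*
$$h(g)=\tfrac12\,\mathbb E_X\big[\operatorname{ReLU}(s+g\cdot\xi)+\operatorname{ReLU}(s-g\cdot\xi)\big].$$
*There is a number $\beta=O(1/n)$, not depending on $g$, such that for $g\sim\mathcal N(0,I_n)$,*
$$h(g)=\Psi(\mu,\;g^\top Sg+\beta)+O_{\mathbb P}(n^{-3/2}),\tag{5}$$
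$$|\nabla h(g)-\Psi_2(\mu,\tau)\,Sg|=O_{\mathbb P}(n^{-1}).\tag{6}$$
*All bounds depend only on $\Lambda$.*

*Proof.* **Concentration.** For every polynomial $u$, Poincaré gives
$$\operatorname{Var}u(\xi)\le\tfrac{\Lambda^2}n\,\mathbb E|\nabla u(\xi)|^2.\tag{7}$$
Linear $u$ give $\|S\|\le2\Lambda^2/n$, and hence $\operatorname{tr}S^k=O(n^{1-k})$. Quadratic $u$ then give, for symmetric $A$,
$$\operatorname{Var}(\xi^\top A\xi)\le\tfrac{4\Lambda^2}n\|S\|\,\|A\|_F^2=O(n^{-2})\|A\|_F^2.\tag{8}$$

Let primes denote an independent copy of $X$. By Lipschitz concentration, each of $s-\mu$, $|\xi|^2-\tau$ and $\xi\cdot\xi'$ has $k$th absolute moment $O(n^{-k/2})$ for fixed $k$. For the last of these, condition on $\xi'$ and use the bound on $\mathbb E\xi$.

Let $\chi$ be the indicator that $|s-\mu|\le1$ and $\tau/2\le|\xi|^2\le2\tau$. This event fails with exponentially small probability. Inserting $\chi$ into the expectation defining $h$ changes $h$ and $\nabla h$ by exponentially small amounts in $L^2$, so we do so.

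**High-degree terms.** The odd Hermite components of $h$ vanish, and the even ones have tensors
$$\mathcal T_k=\mathbb E\big[\chi\,\Psi_k(s,|\xi|^2)\,\xi^{\otimes k}\big].$$
Put $a_k=\chi\Psi_k(s,|\xi|^2)|\xi|^k/\sqrt{k!}$ and $\rho=\xi\cdot\xi'/(|\xi||\xi'|)$. Then $\mathbb Eh_k^2=\mathbb E[a_ka_k'\rho^k]$ for even $k$. Applying (2) to $g\mapsto\chi\operatorname{ReLU}(s+g\cdot\xi)$ shows that $\sum_kka_k^2\le2\tau$. By Cauchy–Schwarz, for each fixed $r$,
$$\sum_{k\ge r}k\,\mathbb Eh_k^2\le2\tau\,\mathbb E\big[\chi\chi'|\rho|^r\big]=O(n^{-r/2}).\tag{9}$$

**Degrees 0 and 2.** For $k\le4$, put $c_k=\Psi_k(\mu,\tau)$ and $u_k=\chi\Psi_k(s,|\xi|^2)-c_k$. Since $s-\mu$ and $|\xi|^2-\tau$ have mean zero, Taylor's theorem gives $\mathbb Eu_k=O(1/n)$ and $\mathbb Eu_k^2=O(1/n)$. In particular, $h_0=c_0+O(1/n)$. By (8), for symmetric $A$,
$$\langle A,\mathcal T_2-c_2S\rangle=\operatorname{Cov}(u_2,\xi^\top A\xi)+\langle A,S\rangle\,\mathbb Eu_2=O(n^{-3/2})\|A\|_F.$$
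Thus $\|\mathcal T_2-c_2S\|_F=O(n^{-3/2})$. Since $\nabla h_2=\mathcal T_2g$, this and (9) with $r=4$ prove (6).

**Degree 4.** First,
$$\|\mathcal T_4-c_4\mathbb E\xi^{\otimes4}\|_F^2=\mathbb E\big[u_4u_4'(\xi\cdot\xi')^4\big]\le\mathbb Eu_4^2\cdot\big(\mathbb E(\xi\cdot\xi')^8\big)^{1/2}=O(n^{-3}).\tag{10}$$

Next, suppose a random symmetric tensor $\zeta$ satisfies $\operatorname{Var}\langle A,\zeta\rangle\le v\|A\|_F^2$ for all symmetric $A$. Then $\|\operatorname{Cov}(\xi_i,\zeta)\|_F^2\le v\operatorname{Var}\xi_i$, and summing over $i$ gives
$$\|\mathbb E[\xi\otimes\zeta]\|_F\le\sqrt{\tau v}+|\mathbb E\xi|\,\|\mathbb E\zeta\|_F.\tag{11}$$
Taking $\zeta=\xi^{\otimes2}$ and using (8), we get $\|\mathbb E\xi^{\otimes3}\|_F=O(1/n)$. Now take
$$\zeta_{jkl}=\xi_j\xi_k\xi_l-\xi_jS_{kl}-\xi_kS_{jl}-\xi_lS_{jk},$$
so that $\|\mathbb E\zeta\|_F=O(1/n)$. If $A$ is symmetric with matrix slices $A_j$, the derivative of $\langle A,\zeta\rangle$ in $\xi_j$ is $3(\xi^\top A_j\xi-\langle A_j,S\rangle)$. By (7) and (8), we may take $v=O(n^{-3})$. Then (11) reads
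$$\|\mathbb E\xi^{\otimes4}-3\operatorname{Sym}(S\otimes S)\|_F=O(n^{-3/2}),\tag{12}$$
where $\operatorname{Sym}$ averages over permutations of the indices.

**Combining the terms.** Put $\Delta=g^\top Sg-\tau=O_{\mathbb P}(n^{-1/2})$. Diagonalizing $S$ and using $\operatorname{He}_2^2=\operatorname{He}_4+4\operatorname{He}_2+2$ gives
$$\langle S\otimes S,H_4(g)\rangle=\Delta^2-4(g^\top S^2g-\operatorname{tr}S^2)-2\operatorname{tr}S^2.$$
The bracket has variance $2\operatorname{tr}S^4=O(n^{-3})$. By (10), (12) and (9) with $r=6$,
$$h(g)=h_0+\tfrac{c_2}2\Delta+\tfrac{c_4}8\big(\Delta^2-2\operatorname{tr}S^2\big)+O_{\mathbb P}(n^{-3/2}).$$

Define $\beta$ by $\frac{c_2}2\beta=h_0-c_0-\frac{c_4}4\operatorname{tr}S^2$. Then $\beta=O(1/n)$, because $c_2$ is bounded below in terms of $\Lambda$. By (4) and Taylor's theorem,
$$\Psi(\mu,\tau+\Delta+\beta)=c_0+\tfrac{c_2}2(\Delta+\beta)+\tfrac{c_4}8\Delta^2+O_{\mathbb P}(n^{-3/2}).$$
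Comparing the last two displays proves (5). ∎

## S.4 From estimates to approximate products

Fix an estimator as in Theorem 5.3, and put $\varepsilon^2=n^{-q}$.

**Proposition S.3.** *Let $\Gamma_1\in\mathbb R^{m\times2m}$ and $\Gamma_2\in\mathbb R^{m\times m}$ be standard Gaussian matrices, independent of each other and of the weights. Allow a preprocessing step of cost $\tilde O(\mathrm{MM}(n))$ that sees $W^{(L-1)}$ but not $\Gamma_1$ or $\Gamma_2$. Then in time $\tilde O(T(n))$:*

- *an output estimator lets us approximate the diagonal of $\Gamma_1G\Gamma_2^\top$;*
- *a gradient estimator lets us approximate $\Gamma_1G$.*

*In both cases, the error at an independent, uniformly random position is $\lesssim n^{(K-1-q)/2}$.*

*Proof.* **Step 1: individual neurons.** Let $f(w)=\mathbb E_X\phi(w\cdot Y)$, and let $w_i$ be row $i$ of a Gaussian weight matrix $W^{(L)}$. We process all rows $i\le m$ at once, and bound the error for a uniformly random $i$.

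For an output estimator, write $W^{(L+1)}=[V,V']$, where $V$ has $m$ columns. The networks with last layers $[V,V']$ and $[-V,V']$ both have the correct law, and half the difference of their expected outputs is $V(f(w_i))_{i\le m}$. The pseudoinverse of $V$ is computed in the setup and w.h.p. has norm at most 1. We thus obtain $(f(w_i))_{i\le m}$ with Euclidean error $O_{\mathbb P}(\sqrt n\,\varepsilon)$, and so $f(w_i)$ with error $\lesssim\varepsilon$.

For a gradient estimator, row $i$ of the target is $W^{(L+1)}_{1i}\nabla f(w_i)$, and it is estimated with Euclidean error $\lesssim\varepsilon$. Since $1/W^{(L+1)}_{1i}=O_{\mathbb P}(\sqrt n)$, we obtain $\nabla f(w_i)$ with Euclidean error $\lesssim\sqrt n\,\varepsilon$.

**Step 2: preprocessing.** Compute $G$. For $\sigma\in\{\pm1\}^2$, let $Y^\sigma$ be $Y$ with $(W_1,W_2)$ replaced by $(\sigma_1W_1,\sigma_2W_2)$. This replacement preserves the law of the weights.

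We choose a block-diagonal orthogonal projection $P=\operatorname{diag}(P_1,P_2,P_3)$. For the quadratic activation, take $P=I$. For ReLU, let $\hat y^\sigma$ be the average of $Y^\sigma$ over $n$ random inputs, which takes $O(1)$ matrix products. Let $P_k$ project away from the restrictions of the four vectors $\hat y^\sigma$ to $J_k$. Then $I-P$ has rank at most 12. Since $P\hat y^\sigma=0$ and $\operatorname{tr}\operatorname{Cov}Y^\sigma=O_{\mathbb P}(n)$,
$$|P\,\mathbb E_XY^\sigma|\le|\mathbb E_XY^\sigma-\hat y^\sigma|=O_{\mathbb P}(1).\tag{13}$$

Put $S^\sigma=\frac2nP\,\mathbb E_X[Y^\sigma Y^{\sigma\top}]\,P$ and $G_P=P_1GP_2$. Only the $(1,2)$ and $(2,1)$ blocks of $S^\sigma$ depend on both signs. By (1),
$$\sum_\sigma\sigma_1\sigma_2S^\sigma=\frac2n\begin{pmatrix}0&G_P&0\\G_P^\top&0&0\\0&0&0\end{pmatrix}.\tag{14}$$

**Step 3: quadratic forms.** For each $i\le m$, let $g=(g_1,g_2,g_3)\in\mathbb R^n$, where $g_1$ and $g_2$ are row $i$ of $\Gamma_1$ and $\Gamma_2$. Let $g_3$ and $u\in\mathbb R^n$ be fresh standard Gaussian vectors, and put
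$$w^\pm=\sqrt{2/n}\,\big((I-P)u\pm Pg\big).$$
Conditionally on $P$ and the other layers, each of $w^+,w^-,-w^+,-w^-$ has law $\mathcal N(0,\frac2nI)$, independently across $i$. We fill the remaining rows of $W^{(L)}$ with fresh weights.

Fix $\sigma$, and apply Step 1 with $Y^\sigma$ to each of these four choices of rows. Depending on the type of estimator, this gives
$$h(g)=\tfrac12\big(f(w^+)+f(w^-)\big)\quad\text{or}\quad\nabla h(g)=\tfrac1{\sqrt{2n}}P\big(\nabla f(w^+)-\nabla f(w^-)\big)$$
with error $\lesssim\varepsilon$. We claim that we can deduce, respectively,
$$g^\top S^\sigma g+\beta\quad\text{or}\quad S^\sigma g\qquad\text{with error }\lesssim\varepsilon,\tag{15}$$
where $\beta$ may depend on $\sigma$ and $u$ but not on $g$. For the quadratic activation this is immediate, because $h(g)=\frac12g^\top S^\sigma g$.

For ReLU, condition on the first $L-1$ layers, $P$ and $u$, and set
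$$s=\sqrt{2/n}\;u^\top(I-P)Y^\sigma,\qquad\xi=\sqrt{2/n}\;PY^\sigma.$$
The hypotheses of Lemma S.2 hold with $\Lambda=O_{\mathbb P}(1)$, for the following reasons.

- W.h.p. $Y^\sigma$ is $3^L$-Lipschitz, it vanishes at $X=0$, and $|(I-P)u|=O_{\mathbb P}(1)$. This bounds the Lipschitz constants and $\mu$.
- Equation (13) bounds $\mathbb E\xi$.
- By Lemma S.1, w.h.p. $\tau\ge\frac2n(cn-12\cdot9^L)$.

For an output estimator, (1) gives $\mu=\frac12\sum_\pm\big(f(w^\pm)-f(-w^\pm)\big)$. We therefore have estimates $\hat\mu$ and $\hat h$, both with error $\lesssim\varepsilon$. Solve $\Psi(\hat\mu,v)=\hat h$ for $v\in[0,n]$ by bisection. We have $g^\top S^\sigma g+\beta=\tau+O_{\mathbb P}(n^{-1/2})$. Near $(\mu,\tau)$, the derivative $\partial_v\Psi$ is bounded below in terms of $\Lambda$, and $|\partial_\mu\Psi|\le1$. Since $\varepsilon\ge n^{-3/2}$, equation (5) shows that w.h.p. a solution exists and satisfies (15).

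For a gradient estimator, one forward pass gives a sample of $(s,|\xi|^2)$. It lies within $O_{\mathbb P}(n^{-1/2})$ of $(\mu,\tau)$, so it determines $\Psi_2(\mu,\tau)$ with relative error $O_{\mathbb P}(n^{-1/2})$. Divide the estimate of $\nabla h$ by this value. Since $|S^\sigma g|=O_{\mathbb P}(n^{-1/2})$ and $\varepsilon\ge1/n$, equation (6) gives (15).

**Step 4: summing over signs.** For an output estimator, repeat Step 3 with $g'=(-g_1,g_2,g_3)$ and the same $u$. Subtracting cancels $\beta$, and (14) gives
$$\sum_\sigma\sigma_1\sigma_2\big(g^\top S^\sigma g-g'^\top S^\sigma g'\big)=\tfrac8n\,g_1^\top G_Pg_2.$$
We obtain $(\Gamma_1G_P\Gamma_2^\top)_{ii}$ with error $\lesssim n\varepsilon=n^{(2-q)/2}$.

For a gradient estimator, the $J_2$ block of $\sum_\sigma\sigma_1\sigma_2S^\sigma g$ is $\frac2nG_P^\top g_1$. We obtain row $i$ of $\Gamma_1G_P$ with Euclidean error $\lesssim n\varepsilon$. A uniformly random coordinate then has error $\lesssim\sqrt n\,\varepsilon=n^{(1-q)/2}$.

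Finally, $G-G_P=(I-P_1)G+P_1G(I-P_2)$ is known and has rank at most 8, so we add its contribution directly. After preprocessing, we have made $O(1)$ calls to the estimator and performed $\tilde O(n^2)$ other operations. ∎

## S.5 Hiding integer matrices in Gaussian weights

Let $p=O(\log n)$ be a prime, let $1\le d\le m$, and put
$$\gamma=\frac1{p\log n},\qquad\lambda=\frac1{\sqrt d\,\log^4n}.$$
The next lemma is a one-dimensional form of the smoothing argument of [8].

**Lemma S.4.** *Given an integer $a$, we can sample in polylogarithmic time a pair $z^0,z^1$ with $z^0-z^1\in\gamma(a+p\mathbb Z)$, each within $n^{-\Omega(\log n)}$ of $\mathcal N(0,1)$ in total variation.*

*Proof.* Draw $z^0\sim\mathcal N(0,1)$. Draw $z^1$ from the set $z^0-\gamma a+\gamma p\mathbb Z$, with probabilities proportional to the Gaussian density.

By Poisson summation, the density of a standard Gaussian modulo $\gamma p=1/\log n$ is within a factor $1\pm O(e^{-2\pi^2\log^2n})$ of uniform. Translation by $\gamma a$ therefore changes its law by $n^{-\Omega(\log n)}$. So the residue of $z^1$ has nearly the law of the residue of a Gaussian. Given its residue, $z^1$ has exactly the Gaussian conditional law. Discarding points outside $[-\log n,\log n]$ costs a further $n^{-\Omega(\log n)}$ and leaves $O(\log^2n)$ points to sample from. ∎

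**Proposition S.5.** *Let $A,B,C$ be $m\times m$ matrices with $0/1$ entries, where $B$ has at most $d$ ones in each row and column. After the setup, in time $\tilde O(\mathrm{MM}(n))$, we can compute $\Gamma_1^0,\Gamma_1^1$ from $A$ alone, a replacement $W_1^B$ for $W_1$ from $B$ alone, and $\Gamma_2^0,\Gamma_2^1$ from $C$ alone. They have the following properties, uniformly in $A,B,C$ and $p$.*

*(a) For each $a,b\in\{0,1\}$, the joint law of the modified weights, $\Gamma_1^a$ and $\Gamma_2^b$ is within $o(1)$ in total variation of the law required by Proposition S.3.*

*(b) Put $G^B=W_1^BQ'W_2^\top$. With high probability,*
$$(\Gamma_1^0-\Gamma_1^1)\,G^B=\gamma\lambda\,\tilde A\tilde B,\qquad\Gamma_2^0-\Gamma_2^1=\gamma\,\tilde C,$$
*where $\tilde A,\tilde B,\tilde C$ are integer matrices congruent to $A,B,C$ modulo $p$.*

*Proof.* In the setup, compute a QR factorization $G=O\binom R0$, with $O$ orthogonal of size $2m$. By Lemma S.1, w.h.p. $\|R^{-1}\|=O(\log n)$. Also draw a Haar-distributed orthogonal matrix $U$ of size $2m$, independently of everything else.

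**Encoding $A$ and $C$.** Apply Lemma S.4 independently to each entry. This gives $A^0-A^1=\gamma\tilde A$ and $C^0-C^1=\gamma\tilde C$. With a fresh $m\times m$ standard Gaussian matrix $Z$, set
$$\Gamma_1^a=[A^a,\,Z]\,U^\top,\qquad\Gamma_2^b=C^b.$$

**Encoding $B$.** Form $\tilde B$ by replacing each 1 in $B$, independently with probability $1/p$, by $1-p$. These entries then have mean zero and variance $p-1$. By Section 3.3, w.h.p. $\|\tilde B\|=O(\sqrt d\log^2n)$. Hence $E=\lambda\tilde BR^{-1}$ w.h.p. has norm at most $1/2$. In that case, let
$$H=\begin{pmatrix}E&(I-EE^\top)^{1/2}\\(I-E^\top E)^{1/2}&-E^\top\end{pmatrix}.$$
This is the Halmos dilation [9]. It is orthogonal because $E^\top(I-EE^\top)^{1/2}=(I-E^\top E)^{1/2}E^\top$. The binomial series computes it to polylogarithmically many bits with polylogarithmically many matrix products. In the exceptional case, take $H=I$ for the analysis. Set
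$$W_1^B=UHO^\top W_1.$$

**Proof of (a).** Since $U$ is independent of $H$, $O$ and the original weights, $UHO^\top$ is Haar-distributed and independent of the original weights. By rotation invariance, the modified weights have exactly the original law.

Now condition on $U$, $H$ and all the weights. The matrices $[A^a,Z]$ and $C^b$ are independent, and within $n^{-\Omega(\log n)}$ of standard Gaussian. Multiplying the first by the fixed orthogonal matrix $U^\top$ preserves this.

**Proof of (b).** We have $G^B=UHO^\top G=UH\binom R0$. The top block of $H\binom R0$ is $ER=\lambda\tilde B$. Therefore
$$(\Gamma_1^0-\Gamma_1^1)G^B=[\gamma\tilde A,\,0]\,U^\top U\,H\tbinom R0=\gamma\lambda\,\tilde A\tilde B.\qquad∎$$

## S.6 Proofs of the main results

*Proof of Theorem 5.3.* We may assume that $\eta<q-K+1$. Put $d=\lfloor n^{q-K+1-\eta}\rfloor$, so that $1\le d\le m$ for large $n$.

**Blocks.** Pad the input with zeros and cut it into $m\times m$ blocks, with $t=\lceil N/m\rceil$ blocks on each side. A matrix product is determined by $t^3$ block products $AB$. The triangle counts are half the diagonal of the cube of the adjacency matrix, so they are determined by the diagonals of $t^3$ block products $ABC^\top$. Only $O(t^2)$ distinct blocks occur. In the matrix multiplication case, put $C=0$.

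Group the cyclic diagonals of each middle block $B$ into sets of size at most $d$. This writes it as a sum of $r=\lceil m/d\rceil=O(n^{K-q+\eta})$ pieces, each with at most $d$ ones in every row and column. From now on $B$ denotes a piece. Each entry we need is an integer in $[0,m^2]$. By the Chinese remainder theorem, it is determined by its residues modulo the primes up to $O(\log n)$.

**One trial.** Fix such a prime $p$. A trial has its own setup and two uniformly random permutations of $[m]$. The first is applied to the rows of every $A$ and $C$, and the second to the columns of every $B$ and $C$. This moves each required entry to a uniformly random position.

Encode the blocks using Proposition S.5, and preprocess each $W_1^B$ once. For each block product, run Proposition S.3 on each $(W_1^B,\Gamma_1^a,\Gamma_2^b)$. By Proposition S.5(b), w.h.p.
$$\sum_a(-1)^a\,\Gamma_1^aG^B=\gamma\lambda\,\tilde A\tilde B,\qquad\sum_{a,b}(-1)^{a+b}\,\Gamma_1^aG^B(\Gamma_2^b)^\top=\gamma^2\lambda\,\tilde A\tilde B\tilde C^\top.$$

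Fix one required entry of one block product. Proposition S.5(a) holds for every value of the permutations. So, up to $o(1)$ in total variation, each of the four runs has correctly distributed inputs that are independent of this entry's position. The runs depend on each other, but a union bound lets us apply Proposition S.3 to all four.

After dividing by $\gamma\lambda$ or $\gamma^2\lambda$, the error in our entry is
$$\lesssim\sqrt d\;n^{(K-1-q)/2}\le n^{-\eta/2}.$$
Rounding and reducing modulo $p$ therefore gives the correct residue with probability $1-o(1)$, uniformly over the input and the entry.

**Amplification and cost.** For each prime, take entrywise majorities over $O(\log N)$ independent trials. By a Chernoff bound and a union bound, w.h.p. every residue is correct.

A trial makes $O(rt^2)$ encodings and preprocessing steps, each costing $\tilde O(\mathrm{MM}(n))$. It makes $O(rt^3)$ runs, each costing $\tilde O(T(n))$. Since $t=\tilde O(N/n)$, the total is as claimed. ∎

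*Proof of Theorems 5.1 and 5.2(a).* A gradient estimator writes $n^2$ numbers, so in both cases we may suppose that $2\le\alpha<\omega$. Apply Theorem 5.3 with $q=K-\eta$ and $\mathrm{MM}(n)=O(n^{\omega+\eta})$. Given $N$, choose $n$ so that $N=\Theta(n^{1+\omega-\alpha})$. Then $(N/n)^3n^\alpha=\Theta((N/n)^2n^\omega)$, and the running time is
$$\tilde O\big(n^{3\eta}(N/n)^2n^\omega\big)=\tilde O\big(N^\omega\,n^{3\eta-(\omega-2)(\omega-\alpha)}\big).$$
For small $\eta$, this is $O(N^{\omega-\delta})$ with $\delta>0$. For output estimators, this is the claim. For gradient estimators, it contradicts the definition of $\omega$. ∎

*Proof of Theorem 5.2(b).* Choose $i\in[n]$ uniformly, swap rows 1 and $i$ of $W^{(L+1)}$, and take output $i$ of the circuit. This estimates $F_1$ with mean squared error $n^{-2+o(1)}$. For each $i$, the error is a polynomial in $\theta$ of polylogarithmic degree. By (3), differentiating gives a gradient estimator with error $n^{-2+o(1)}$.

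Reverse-mode differentiation computes all partial derivatives of one output with $O(n^\alpha)$ arithmetic operations [7]. By the bounds on depth, degree and constants, all numbers involved have polylogarithmic length when the inputs are rounded weights in $[-1,1]$. The gradient is $2^{\operatorname{polylog}n}$-Lipschitz on this cube, so rounding the weights to polylogarithmically many bits has negligible effect. On the exponentially unlikely event that some weight lies outside $[-1,1]$, return zero. The running time is $\tilde O(n^\alpha)$, and Theorem 5.1 gives $\alpha\ge\omega$. ∎

*Proof of Corollary 5.4.* In both cases we may take $T(n)=\Theta(n^{3-K+q-\delta})$, decreasing $\delta$ if necessary so that $T(n)\ge n^2$. Theorem 5.3 with $N=n^2$, $\mathrm{MM}(n)=\tilde O(n^3)$ and $\eta=\delta/2$ gives time $\tilde O(n^{6-\delta/2})=\tilde O(N^{3-\delta/4})$. ∎

## S.7 Finite precision

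Suppose the estimator reads $b$ bits of each weight, where we may assume $b\ge\log^2n$. Compute the vectors $\hat y^\sigma$ from the rounded weights and rounded inputs, which preserves (13). The projection $P$ involves only twelve vectors, so it can be computed exactly, in factored form, with rationals of polylogarithmic length.

Every other step that produces a query is a sampling step, a matrix product, a binomial series, or a factorization of a matrix whose condition number is w.h.p. polynomially bounded. Polylogarithmically many bits suffice to carry these out with final error at most $2^{-b-\log^2n}$. A Gaussian weight lies this close to a rounding boundary with probability $n^{-\Omega(\log n)}$. Hence, in each run, w.h.p. the estimator receives the same bits as in the exact process. Processing its answers requires only inverse-polynomial accuracy, so all the bounds above hold on the word RAM.
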